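\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathrm{e}}

\title{On the Limits of Strong Orientability: From EFX to EF$k$X}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In fair division on a simple graph, the vertices are agents and each edge is a good that goes to one of its endpoints. Zeng and Mehta proved that a graph with an EFX orientation for every valuation is 3-colorable, and Zeng recently showed that these graphs can be recognized in polynomial time. We study how far these results extend to envy-freeness up to any $k$ goods (EF$k$X).

We show that a graph with an EF$k$X orientation for every valuation has fractional chromatic number at most $4k+1$. This is tight up to an additive 2, since $K_n$ has the property exactly when $n\le 4k-1$. The EFX bound holds even if each agent values at most one good. In contrast, for any $b(d)=o(d)$, we construct graphs of arbitrarily large fractional chromatic number that have an EF3X orientation whenever each agent of degree $d$ values at most $b(d)$ goods. No linear $b$ permits such graphs. Finally, for every fixed $k\ge2$, recognition is $\Pi_2^p$-complete on 3-colorable graphs, both for monotone and for 0-1 additive valuations. For $k=1$ and 0-1 additive valuations, a connected graph has the property exactly when it is at most one edge away from bipartite.
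\end{abstract}
\maketitle

\section{Introduction}

When goods cannot be split, some envy among the agents who share them is unavoidable. \emph{Envy-freeness up to any good (EFX)} \cite{CKM} tolerates envy only if it disappears when any one good is taken from the envied bundle. \emph{Envy-freeness up to any $k$ goods (EF$k$X)} \cite{ARS} asks the same after any $k$ goods are taken.

Christodoulou, Fiat, Koutsoupias, and Sgouritsa \cite{CFKS} introduced instances in which the agents are the vertices of a graph, the goods are its edges, and an edge matters only to its endpoints. An \emph{orientation} gives every edge to one of its endpoints. Zeng and Mehta \cite{ZM} call a graph \emph{strongly EFX-orientable} if it has an EFX orientation whatever the valuations are. They proved that $\chi(G)\le2$ is sufficient for this and that $\chi(G)\le3$ is necessary. Zeng \cite{Zeng} then found a complete characterization that can be checked in polynomial time.

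These theorems leave few graphs on which EFX can be guaranteed, so it is natural to allow a larger $k$. Filos-Ratsikas, Kalantzis, and Wang \cite{FKW} showed that no fixed $k$ suffices for all graphs, and that deciding whether a given valuation has an EF$k$X orientation is NP-complete. This leads to the following question.

\begin{quote}
Do the graphs that always have an EF$k$X orientation still obey a chromatic bound, and can they still be recognized efficiently?
\end{quote}

\subsection{Our Contributions}
Call such graphs \emph{strongly EF$k$X-orientable}. All graphs in this paper are finite and simple, and $\chi_f$ denotes the fractional chromatic number.

\begin{itemize}
\item Every strongly EF$k$X-orientable graph has $\chi_f(G)\le4k+1$ (Theorem \ref{thm:frac}). This cannot be lowered below $4k-1$, because $K_n$ is strongly EF$k$X-orientable if and only if $n\le4k-1$ (Theorem \ref{thm:clique}).

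\item The proof of $\chi(G)\le3$ in \cite{ZM} only uses agents who value at most one good. In this form the bound has no analogue for EF3X. For every $b(d)=o(d)$, there are graphs of arbitrarily large $\chi_f$ that have an EF3X orientation whenever each agent of degree $d$ values at most $b(d)$ goods (Theorem \ref{thm:example}). For $b(d)=\lceil\varepsilon d\rceil$, a bound $\chi_f(G)\le 8k/\varepsilon$ holds again (Proposition \ref{prop:linear}).

\item For every fixed $k\ge2$, deciding strong EF$k$X-orientability is $\Pi_2^p$-complete, even on 3-colorable graphs, and so is the version for 0-1 additive valuations (Theorem \ref{thm:hard}). Unless the polynomial hierarchy collapses, neither the property nor its failure has efficiently checkable certificates.

\item The condition $k\ge2$ is needed in the 0-1 case as well. A connected graph has an EFX orientation for every 0-1 additive valuation if and only if deleting at most one edge makes it bipartite (Theorem \ref{thm:01}). The new direction is necessity.
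\end{itemize}

We do not settle whether the ordinary chromatic number of strongly EF$k$X-orientable graphs is bounded for $k\ge2$.

\subsection{Further Related Work}
We mention the work closest to our results and proofs.
\medskip

\noindent{\bf Orientations.} Deciding whether a given valuation has an EFX orientation is NP-hard \cite{CFKS}, even when the vertex cover number is bounded \cite{DEGK}. Bla\v{z}ej, Gupta, Ramanujan, and Strulo \cite{BGRS} proved that symmetric 0-1 instances always have one if the graph is one edge away from bipartite, and that the problem is NP-hard at two edges away. The 0-1 characterization in \cite{ZM} quantifies over all forests in the graph. Star forests, which we use throughout, appear as obstructions to EFX in \cite{ZM,Zeng}.
\medskip

\noindent{\bf Coloring.} Our example is a version of the layered random graph of Janzer, Steiner, and Sudakov \cite{JSS}, which builds on that of Pyber, R\"odl, and Szemer\'edi \cite{PRS}. Its two probabilistic estimates follow \cite{JSS}. Nguyen and Walczak \cite{NW} give graphs of large $\chi_f$ whose subgraphs of bounded degree are 2-degenerate. We need a different property: such subgraphs must have a vertex cover that is sparse in the whole graph. The class in Theorem \ref{thm:01} also arises in Hell and Zhu's work on adaptable 2-coloring \cite{HZ}.
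\medskip

\noindent{\bf Organization.} Section \ref{sec:prel} gives the definitions. Section \ref{sec:nec} proves the bound on $\chi_f$. Section \ref{sec:suf} gives a sufficient condition and applies it to complete graphs and to our example. Section \ref{sec:rec} treats recognition, and Section \ref{sec:disc} lists open problems.

\section{Preliminaries}\label{sec:prel}

Let $G=(V,E)$, and let $E(v)$ be the set of edges at $v$. A \emph{valuation} assigns to each vertex $v$ a monotone function $f_v:2^E\to\mathbb R_{\ge0}$ with $f_v(X)=f_v(X\cap E(v))$. Subtracting a constant, we assume $f_v(\emptyset)=0$. We say that $v$ \emph{values} $e$ if $f_v(\{e\})>0$. A \emph{0-1 valuation} is an additive one with all $f_v(\{e\})\in\{0,1\}$. In an orientation, $X_v$ is the set of edges that $v$ receives, and $u$ \emph{envies} $v$ if $f_u(X_v)>f_u(X_u)$.

\begin{definition}
Let $k\ge1$. An orientation is \emph{EF$k$X} if $f_u(X_u)\ge f_u(X_v\setminus Y)$ for all $u,v$ and all $Y\subseteq X_v$ with $|Y|=k$. A graph is \emph{strongly EF$k$X-orientable} if every valuation admits an EF$k$X orientation, and \emph{0-1 strongly EF$k$X-orientable} if every 0-1 valuation does.
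\end{definition}

Since $G$ is simple, $u$ envies $v$ exactly when $uv\in X_v$ and $f_u(\{uv\})>f_u(X_u)$. This envy survives the removal of any edges other than $uv$. Hence \emph{an orientation is EF$k$X if and only if every envied vertex receives at most $k$ edges.}

\begin{definition}
A set $A\subseteq V$ is \emph{$q$-sparse} if every $X\subseteq A$ spans at most $q|X|$ edges of $G$. It is a \emph{cover} of a subgraph $F$ if it contains an endpoint of every edge of $F$.
\end{definition}

For an integer $q\ge0$, the set $A$ is $q$-sparse if and only if $G[A]$ has an orientation in which every vertex receives at most $q$ edges \cite{Hak}. If $2q$ is an integer, a $q$-sparse set induces a $2q$-degenerate graph, which is $(2q+1)$-colorable.

For weights $w:V\to\mathbb R_{\ge0}$, let $\alpha_w$ be the largest weight of an independent set. By linear programming duality, $\chi_f(G)$ is the maximum of $w(V)/\alpha_w$ over nonzero $w$.

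\section{Strong EF$k$X-Orientability: Necessary Condition via Fractional Coloring}\label{sec:nec}

We first find forests that the envied vertices can be forced to cover. We then choose such a forest so that all of its covers are heavy.

\begin{lemma}\label{lem:star}
Let $F\subseteq G$ be a star forest. Consider the 0-1 valuation in which each vertex values exactly its edges in $F$. If it admits an EF$k$X orientation, then $F$ has a $(k-1)$-sparse cover.
\end{lemma}
\begin{proof}
A star has more vertices than edges, so in each star we can choose a root that receives no edge of $F$. Let $A$ be the set of $F$-neighbors of the roots. It covers $F$ and contains no root. Each $a\in A$ receives the edge joining it to its root, and the root envies it. So $a$ receives at most $k-1$ edges of $G[A]$.
\end{proof}

A \emph{caterpillar} is a tree consisting of a path, its \emph{spine}, and further vertices of degree one attached to the spine, its \emph{legs}.

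\begin{lemma}\label{lem:cat}
Let $G$ be strongly EF$k$X-orientable, and let $F\subseteq G$ be a forest of caterpillars. Then $F$ has a $(k-\frac12)$-sparse cover.
\end{lemma}
\begin{proof}
Ignore isolated vertices of $F$. In each component take a longest path as the spine. If it has an odd number of vertices, regard its last vertex as a leg. On a spine $v_1\dots v_{2m}$, call the edges $v_{2i-1}v_{2i}$ \emph{pairs} and the other spine edges \emph{links}. Define an additive valuation in which both endpoints value a pair at $2|V|$, an edge of $F$ at a leg at $2$, a link at $1$, and any other edge at $0$. Take an EF$k$X orientation, and let $A_0$ be the set of envied vertices.

We claim that $A_0$ covers $F$. The holder of a pair is envied by its other endpoint. Now let $v\notin A_0$ be a spine vertex. It does not hold its pair. It also holds no edge to one of its legs, since that leg would envy it. Thus its bundle is worth at most $1$, and it envies all of its legs. If $v$ has a link $uv$ and $u\notin A_0$ too, then the endpoint that does not hold $uv$ has value $0$ and envies the other, a contradiction.

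Obtain $A$ from $A_0$ by deleting every leg whose spine neighbor is in $A_0$. Then $A$ still covers $F$. For each $a\in A$ fix an edge $ua$ such that $u$ envies $a$. We claim that $ua$ is a pair or $u\notin A$. If $a$ is a leg, this follows from the definition of $A$. Otherwise, if $ua$ is not a pair, then $u$ is a leg or $ua$ is a link. In both cases $u$ holds only edges of value $0$, so it is not envied.

Apart from its fixed edge, each vertex of $A$ receives at most $k-1$ edges. The pairs form a matching, so every $X\subseteq A$ spans at most $(k-1)|X|+|X|/2$ edges.
\end{proof}

The next lemma runs the weighted vertex cover algorithm of Bar-Yehuda and Even \cite{BE}, with the edges ordered so that they form caterpillars.

\begin{lemma}\label{lem:heavy}
For every graph $G$ and weights $w$, there is a forest of caterpillars $F\subseteq G$ all of whose covers have weight at least $(w(V)-\alpha_w)/2$.
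\end{lemma}
\begin{proof}
Keep a residual weight $\rho$, initially $w$, and call $v$ \emph{live} if $\rho(v)>0$. As long as two live vertices are adjacent, make one of them the current vertex and run the following phase. While the current vertex $v$ is live and has a live neighbor $u$, add $uv$ to $F$, subtract $y_{uv}=\min(\rho(u),\rho(v))$ from both residuals, and make $u$ current if now $\rho(v)=0$.

Among the vertices already used in a phase, only the current one can be live. When the phase ends, it is not live or has no live neighbor. So every step adds a new vertex, and different phases use disjoint vertices. Each phase produces a caterpillar whose spine is the sequence of current vertices.

At the end the live vertices are independent, so $w(V)\le2\sum_{e\in F}y_e+\alpha_w$. The values $y_e$ at a vertex $v$ sum to at most $w(v)$, so every cover of $F$ has weight at least $\sum_{e\in F}y_e$.
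\end{proof}

\begin{theorem}\label{thm:frac}
If $G$ is strongly EF$k$X-orientable, then $\chi_f(G)\le4k+1$.
\end{theorem}
\begin{proof}
Given $w$, take $F$ from Lemma \ref{lem:heavy}. By Lemma \ref{lem:cat}, it has a cover that is a union of $2k$ independent sets. Hence $(w(V)-\alpha_w)/2\le2k\alpha_w$.
\end{proof}

A bound of the same kind survives if each agent may value only a fixed fraction of its edges.

\begin{proposition}\label{prop:linear}
Let $0<\varepsilon\le1$. Suppose $G$ has an EF$k$X orientation for every 0-1 valuation in which each vertex $v$ values at most $\lceil\varepsilon\deg v\rceil$ edges. Then $\chi_f(G)\le8k/\varepsilon$.
\end{proposition}
\begin{proof}
Given $w$, root the trees of the forest from Lemma \ref{lem:heavy} and split its edges by the parity of their depth. This gives two star forests, and in one of them every cover has weight at least $(w(V)-\alpha_w)/4$. In each of its stars, with $\ell$ leaves say, keep only the $\lceil\varepsilon\ell\rceil$ heaviest leaves. A cover of a star contains the center or all leaves, so at least an $\varepsilon$ fraction of the minimum cover weight remains. Lemma \ref{lem:star} now gives $\varepsilon(w(V)-\alpha_w)/4\le(2k-1)\alpha_w$, and so $w(V)\le 8k\alpha_w/\varepsilon$.
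\end{proof}

\section{Strong EF$k$X-Orientability: Sufficient Condition via Sparse Sets}\label{sec:suf}

Given a valuation, let each vertex rank the edges it values from best to worst, breaking ties once and for all. Its \emph{favorite} among a set of edges is the first of them in this ranking. A vertex that values none of them has no favorite and does nothing. The following lemma extends the argument for bipartite graphs in \cite[Lemma 4.1]{ZM}.

\begin{lemma}\label{lem:pick}
Let $A$ be $(k-1)$-sparse. Let the vertices of $A$, in some order, each \emph{pick} their favorite edge not yet picked. Then let every vertex outside $A$ \emph{name} its favorite unpicked edge. If no edge is named twice, there is an EF$k$X orientation.
\end{lemma}
\begin{proof}
Give each vertex the edge it picked or named. Orient the other edges of $G[A]$ so that each vertex receives at most $k-1$ of them. Give every remaining edge to an endpoint outside $A$. The vertices of $A$ receive at most $k$ edges each.

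Suppose $v\notin A$ receives $uv$. This edge was never picked, so it was available when $u$ chose. Thus $u$ does not value it or holds an edge that is at least as good. Hence $v$ is not envied.
\end{proof}

\subsection{Complete Graphs}
We first show that Theorem \ref{thm:frac} is nearly tight. The negative half of the next theorem uses a valuable matching in a clique, as do the counterexamples in \cite{CFKS,FKW}.

\begin{theorem}\label{thm:clique}
$K_n$ is strongly EF$k$X-orientable if and only if $n\le4k-1$.
\end{theorem}
\begin{proof}
A set of vertices of $K_n$ is $(k-1)$-sparse exactly when it has size at most $2k-1$. If $n\ge4k$, apply Lemma \ref{lem:star} to a matching with $2k$ edges.

Now let $n\le4k-1$ and fix a valuation. Say that a vertex \emph{claims} the first edge of its ranking, and call it \emph{contested} if the other endpoint claims that edge too. Let $s(v)$ be the first edge in the ranking of $v$ that is not claimed by its other endpoint. Let $H$ consist of
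\begin{enumerate}
\item for each $v$, the edges it ranks before $s(v)$, or all edges it ranks if $s(v)$ does not exist;
\item the edges $uv$ with $s(u)=s(v)=uv$.
\end{enumerate}
An edge $uv$ of type (1) contributed by $v$ is claimed by $u$, and $v$ is contested. If $u$ is contested as well, then $uv$ belongs to the matching of doubly claimed edges. The edges of type (2) also form a matching. They are claimed by neither endpoint, so both endpoints are contested. Thus uncontested vertices have degree at most one in $H$, and the contested vertices induce a union of two matchings. Hence $H$ is bipartite.

Properly 2-color $(V,H)$ and let $A$ be a smallest color class, so that $|A|\le2k-1$. Doubly claimed edges lie in $H$, so the vertices of $A$ claim distinct edges, and they pick these. Let $v\notin A$. The edges of type (1) contributed by $v$ lead to $A$ and have been picked, whereas $s(v)$ has not. So $v$ names $s(v)$, or nothing if $s(v)$ does not exist. Since $A$ covers the edges of type (2), no edge is named twice, and Lemma \ref{lem:pick} applies.
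\end{proof}

\subsection{Graphs of Large Chromatic Number}
We next show that Proposition \ref{prop:linear} fails for $k\ge3$ under any sublinear limit on the number of valued edges.

Fix $r\ge2$ and integers $1=D_1<D_2<\dots<D_r$ such that $2rD_i$ divides $D_{i+1}$. Put
\[
N=rD_r,\qquad n_i=N/D_i,\qquad \sigma_i=(200r)^{-2}D_i^{-3}.
\]
Take disjoint \emph{layers} $V_1,\dots,V_r$ with $|V_i|=n_i$. Independently for each $i<j$, choose a uniformly random map $V_i\to V_j$ whose fibers all have size $n_i/n_j$, and join each vertex to its image. The resulting graph has at most $2N$ vertices. A vertex of $V_j$ has degree at most $rD_j$, and at least $D_j$ if $j\ge2$.

\begin{lemma}\label{lem:random}
With positive probability, both of the following hold.
\begin{enumerate}
\item For each $i$, every $X\subseteq V_1\cup\dots\cup V_i$ with $|X|\le\sigma_iN$ spans at most $3|X|/2$ edges.
\item $\chi_f(G)\ge r/(6+2\ln r)$.
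\end{enumerate}
\end{lemma}
\begin{proof}
For $h<j$, any $t\le n_h$ prescribed edges between $V_h$ and $V_j$ are all present with probability at most
\[
\frac{(n_h/n_j)^t}{n_h(n_h-1)\cdots(n_h-t+1)}\le\Bigl(\frac{\ee}{n_j}\Bigr)^t,
\]
and more than $n_h$ such edges are never present. So $t$ prescribed edges within the first $i$ layers are present with probability at most $(\ee D_i/N)^t$.

Let $1\le x\le\sigma_iN$ and $t=\lceil3x/2\rceil$. There are at most $(2\ee N/x)^x$ sets of size $x$, and at most $(\ee x^2/(2t))^t\le x^t$ ways to prescribe $t$ edges in each. Since $\ee D_ix/N<1$, the probability that one of these sets violates (1) is at most
\[
\Bigl(\frac{2\ee N}{x}\Bigr)^x\Bigl(\frac{\ee D_ix}{N}\Bigr)^{3x/2}
\le\bigl(25D_i^{3/2}\sigma_i^{1/2}\bigr)^x=(8r)^{-x}.
\]
Summing over $x$ and $i$, we see that (1) fails with probability at most $1/4$.

For (2), give each vertex of $V_i$ weight $1/n_i$, so that the total weight is $r$. Suppose an independent set $I$ has weight more than $6+2\ln r$. Let $V_i$ be the first layer in which $I$ has weight at least $1/r$. The first $i$ layers contribute at most $2$. Thus $I$ contains a set $Y\subseteq V_i$ of size $t=n_i/r$ and a set $Z\subseteq\bigcup_{j>i}V_j$ of weight at least $4+2\ln r$.

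There are at most $(\ee r)^t$ choices for $Y$. There are at most $2^t$ choices for $Z$, because $\sum_{j>i}n_j\le t$. For fixed $Y$ and $Z$, the probability that no edge joins them is at most
\[
\prod_{j>i}\bigl(1-|Z\cap V_j|/n_j\bigr)^t\le(\ee^4r^2)^{-t}.
\]
So each $i$ contributes probability at most $(2/(\ee^3r))^t\le1/(4r)$, and (2) fails with probability at most $1/4$.
\end{proof}

\begin{theorem}\label{thm:example}
Let $b(d)=o(d)$ and $c>0$. There is a graph $G$ with $\chi(G)\ge\chi_f(G)\ge c$ that has an EF3X orientation for every monotone valuation in which each vertex $v$ values at most $b(\deg v)$ edges.
\end{theorem}
\begin{proof}
Choose $r\ge 2$ with $r/(6+2\ln r)\ge c$. Choose $D_2,\dots,D_r$ in turn, so large that
\[
\frac{b(d)}{d}\le\frac{\sigma_{j-1}}{2r^4D_{j-1}}\qquad\text{for all }d\ge D_j,
\]
and take $G$ as in Lemma \ref{lem:random}.

Fix a valuation as in the statement. For every edge that is valued by its endpoint in the later layer, put its endpoint in the earlier layer into $A$. Then $A$ covers every edge valued by both endpoints, so no edge can be named twice in Lemma \ref{lem:pick}. It remains to show that $A$ is 2-sparse.

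The degrees in any one layer sum to at most $rN$. So for $j>h$, the vertices of $V_j$ value at most $rN\sigma_h/(2r^4D_h)$ edges in total. Summing over $j$ gives $|A\cap V_h|\le\sigma_hN/(2r^2D_h)$. Degrees in $V_h$ are at most $rD_h$, and therefore
\begin{equation}\label{eq:touch}
\text{at most $\sigma_hN/(2r)$ edges of $G$ meet $A\cap V_h$.}
\end{equation}

Let $X\subseteq A$. Let $i$ be the largest index with $|X|\le\sigma_iN$, or $i=1$ if there is none. Within the first $i$ layers, $X$ spans at most $3|X|/2$ edges, by Lemma \ref{lem:random} or because $V_1$ is independent. For each $h>i$ we have $\sigma_hN<|X|$, so by \eqref{eq:touch} at most $|X|/(2r)$ edges meet $X\cap V_h$. Altogether $X$ spans at most $2|X|$ edges.
\end{proof}

\section{Recognition: A Dichotomy in $k$}\label{sec:rec}

\subsection{Hardness for $k\ge2$}
Fix $k\ge2$ and put $q=k-1\ge1$. We reduce from deciding the truth of $\Phi=\forall\mathbf x\,\exists\mathbf y\,\varphi(\mathbf x,\mathbf y)$, where $\varphi$ is in CNF with three literals per clause. This problem is $\Pi_2^p$-complete \cite{Sto,Wra}.

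The graph $G_\Phi$ has a \emph{main part}, in which every vertex $v$ has a \emph{capacity} $c(v)\in\{0,1\}$.
\begin{itemize}
\item For each universal variable $x$, take a triangle on $x,\bar x,x^\circ$. For each existential variable $y$, take an edge $y\bar y$. All these vertices have capacity $0$.
\item For each clause $\ell_1\vee\ell_2\vee\ell_3$, take new vertices $g_1,g_2,g_3,z$ of capacity $1$ and a new vertex $z'$ of capacity $0$. Add the edges $\ell_1g_1,\ell_2g_2,\ell_3g_3,g_1z,g_2z,g_3z'$, and $zz'$.
\end{itemize}
Give each main vertex $v$ a private copy of $K_{2q,2q}$, its \emph{core}, and join $v$ to $q-c(v)$ vertices on one side of it. Call the core vertices and the vertices $g_i$ \emph{pinned}. Finally, join each pinned vertex to all vertices of a private copy of $K_{2q+1,2q+1}$, its \emph{pin}.

The main part is 3-colorable: the $g_i$ have degree two in it, and deleting them leaves disjoint edges and triangles. Each core and each pin is attached through a single vertex, together with which it is 3-colorable. So $G_\Phi$ is 3-colorable.

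\begin{lemma}\label{lem:false}
If $\Phi$ is false, then $G_\Phi$ is not 0-1 strongly EF$k$X-orientable.
\end{lemma}
\begin{proof}
Fix an assignment of $\mathbf x$ that has no satisfying extension. Let $F$ consist of the edges from each pinned vertex to its pin, all edges $y\bar y$ and $zz'$, and the two edges of each variable triangle at its false literal. This is a star forest. By Lemma \ref{lem:star}, it suffices to show that it has no $q$-sparse cover. Suppose $A$ is one, and orient $G_\Phi[A]$ so that each vertex receives at most $q$ edges.

A pin is not $q$-sparse, so all pinned vertices are in $A$. A core has $4q$ vertices and $4q^2$ edges, so each of its vertices receives $q$ core edges and nothing else. Hence a main vertex $v\in A$ receives all $q-c(v)$ edges joining it to its core, and at most $c(v)$ main edges.

In particular, $A$ contains no two adjacent vertices of capacity $0$. So it contains the false literal of each triangle and exactly one of each pair $y,\bar y$. Declare the latter false. Some clause now has three false literals, all in $A$. Each $g_i$ of this clause receives $\ell_ig_i$ and can receive no other main edge. One of $z,z'$ is in $A$. But $z$ would receive two main edges and $z'$ would receive one, exceeding the capacity in either case.
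\end{proof}

\begin{lemma}\label{lem:true}
If $\Phi$ is true, then $G_\Phi$ is strongly EF$k$X-orientable.
\end{lemma}
\begin{proof}
Fix a valuation. We build the set $A$ and the order of Lemma \ref{lem:pick} in three stages. First, put all pinned vertices into $A$ and let them pick.

Second, choose one vertex of each variable triangle, put it into $A$, and let it pick. If no remaining edge of the triangle is the favorite of both its endpoints, choose any vertex. Otherwise write the triangle as $uvw$, where $uv$ is the favorite of both $u$ and $v$. By symmetry we may assume that $vw$ is not the favorite of $w$, and we choose $u$. In both cases the two unchosen vertices do not have a common favorite afterwards. Their neighbors outside the triangle are pinned, so later picks do not affect them.

Third, assign $\mathbf x$ so that every literal chosen in the second stage is false, and extend this to an assignment satisfying $\varphi$. Add to $A$ the false existential literals and one side of every pin. For each clause add $z'$ if $\ell_3$ is true, and $z$ otherwise. Let these vertices pick. The only edges not covered by $A$ join the two unchosen vertices of a variable triangle. So no edge is named twice.

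To see that $A$ is $q$-sparse, orient each core along an Euler tour. Give the edges between a main vertex and its core to the main vertex. Give the edges between a pinned vertex and its pin to the vertices of the pin, each of which receives $1\le q$ edges. Give $\ell_ig_i$ to $g_i$ whenever $\ell_i\in A$, and note that no true literal is in $A$. If $z'\in A$, give $g_3z'$ to $g_3$. If $z\in A$, take $i\in\{1,2\}$ with $\ell_i$ true, give $g_iz$ to $g_i$, and give $g_{3-i}z$ to $z$. Every main vertex $v\in A$ receives at most $c(v)$ main edges, so no vertex receives more than $q$ edges.
\end{proof}

\begin{theorem}\label{thm:hard}
For every fixed $k\ge2$, deciding strong EF$k$X-orientability and deciding 0-1 strong EF$k$X-orientability are both $\Pi_2^p$-complete, even on 3-colorable graphs.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:false} and \ref{lem:true} prove hardness for both problems. The 0-1 problem is in $\Pi_2^p$ by its definition. Strong EF$k$X-orientability is equivalent to the following $\Pi_2^p$ condition: for all linear orders on the sets $E(u)$, there is an orientation such that, whenever $uv\in X_v$ and $|X_v|>k$, the vertex $u$ holds an edge that it places above $uv$. For necessity, use additive valuations that assign decreasing powers of two along each order. For sufficiency, order each $E(u)$ by the values of single edges and use monotonicity.
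\end{proof}

\subsection{Characterization for $k=1$ and 0-1 Valuations}
For $k=1$, the monotone problem is polynomial by \cite{Zeng}. To settle the 0-1 problem we use two known results. An \emph{odd $K_4$} is a subdivision of $K_4$ in which all four triangles become odd cycles.

\begin{lemma}[{\cite[Lemma 3.1]{ZM}}]\label{lem:zm}
A graph $G$ is 0-1 strongly EFX-orientable if and only if, in every forest $H\subseteq G$, one can choose a root in each tree so that the $H$-neighbors of the roots form an independent set of $G$.
\end{lemma}

\begin{lemma}[\cite{Sey}]\label{lem:sey}
If $G$ has no odd $K_4$ as a subgraph, then the minimum number of edges meeting all odd cycles equals the maximum number of edge-disjoint odd cycles.
\end{lemma}

Sufficiency in the next theorem is due to \cite{BGRS} for symmetric valuations. The obstructions in Cases 1 and 2 appear in \cite{Zeng} and \cite{ZM} respectively, and Case 3 with two shared vertices appears in \cite{Zeng}. We give one argument for all of them.

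\begin{theorem}\label{thm:01}
A connected graph is 0-1 strongly EFX-orientable if and only if it can be made bipartite by deleting at most one edge.
\end{theorem}
\begin{proof}
(if direction) Partition $V$ into $L$ and $R$ so that all edges cross, except possibly one edge $uv$ inside $L$. Let $H$ be a forest, and ignore its isolated vertices. If all edges of $H$ cross, root each tree in $L$, so that the neighbors of the roots lie in $R$. If $uv\in H$, root each tree in $R$, except that a tree consisting of $uv$ alone is rooted at $u$. The neighbors of the roots lie in $L$, and they do not include both $u$ and $v$ because $H$ has no triangle. Lemma \ref{lem:zm} applies.
\medskip

(only if direction) Suppose at least two deletions are needed. By Lemma \ref{lem:star}, it suffices to find a star forest $F$ with no independent cover. We take a subgraph made of internally disjoint paths between branch vertices, allowing closed paths, and put alternate edges of each path into $F$. An end of a path has \emph{type 1} if its edge is in $F$ and \emph{type 0} otherwise. The two ends have equal types exactly when the path has odd length. Internal vertices have degree one in $F$. So $F$ is a star forest provided that each path consisting of a single edge of $F$ has an endpoint of degree one in $F$.

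Suppose $A$ is an independent cover of $F$. Call an end at $v$ \emph{active} if it has type 1 and $v\notin A$, or type 0 and $v\in A$. Of two ends of opposite types at the same vertex, exactly one is active. Walking from an active end, every edge of $F$ enters $A$ and every other edge leaves $A$. Hence \emph{no path has two active ends}.

By Lemma \ref{lem:sey}, $G$ contains an odd $K_4$ or two edge-disjoint odd cycles $C_1,C_2$. In the latter case choose them with the fewest edges in total, and let $Q$ be their set of common vertices.

Case 1: $G$ contains an odd $K_4$, with branch vertices $a,b,c,d$. Since all triangles are odd, there are labels $s(\cdot)\in\{0,1\}$ such that the path $uv$ is odd exactly when $s(u)=s(v)$. After complementing the labels and renaming, $s(c)=s(d)=0$. Give an end at $u$ type $1-s(u)$ on the paths $ab$ and $cd$, and type $s(u)$ on the other four paths. A path with two ends of type 1 then has endpoints with label $0$, which have degree one in $F$. The path $ab$ has an inactive end at some $u$, and $cd$ has one at some $v$. Then both ends of the path $uv$ are active, a contradiction.

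Case 2: $|Q|\le1$. Let $P$ be a shortest path from $C_1$ to $C_2$, from $u$ to $v$ say. View $C_1$ as a closed path at $u$ with both ends of type 0. These ends must be inactive. If $u=v$, give the ends of $C_2$ type 1, so that both are active. Otherwise give $P$ type 1 at $u$, which then has degree one in $F$. This end is active, so the end of $P$ at $v$ is not. Give both ends of $C_2$ at $v$ the type opposite to that end. Again both are active, a contradiction.

Case 3: $|Q|\ge2$. Let $C$ be any odd cycle in $C_1\cup C_2$. The other edges of $C_1\cup C_2$ are odd in number and form a graph with even degrees, so they contain an odd cycle $C'$. By minimality $C\cup C'=C_1\cup C_2$. The vertices of $Q$ have degree four in this graph, so $C$ contains $Q$.

The set $Q$ cuts each $C_i$ into $|Q|$ segments. Let $P$ be a segment of $C_2$. One of the two arcs of $C_1$ between its endpoints forms an odd cycle with $P$, and so contains $Q$. The other arc $P'$ is therefore a segment of $C_1$, and has the same parity as $P$. Distinct segments of $C_2$ differ in their endpoints or, if $|Q|=2$, in their parity. So $P\mapsto P'$ is a bijection.

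Give $P$ and $P'$ opposite types at both endpoints. At most one of them is a single edge, and we keep such an edge out of $F$. Two of their four ends are active, so $P$ has exactly one active end. This means that exactly one endpoint of $P$ lies in $A$ if and only if $P$ is odd. Going around $C_2$, membership in $A$ changes an odd number of times between consecutive vertices of $Q$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

The connection between strong orientability and coloring found in \cite{ZM} extends to EF$k$X in fractional form: the supremum of $\chi_f$ over strongly EF$k$X-orientable graphs lies between $4k-1$ and $4k+1$. For $k=1$ it equals $3$ by \cite{ZM}, and we expect $4k-1$ in general. Two other features of EFX do not extend. From $k=2$ on, recognition is $\Pi_2^p$-complete. From $k=3$ on, agents who value a sublinear number of their goods force no chromatic bound at all.

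The main remaining question is whether strongly EF$k$X-orientable graphs have bounded ordinary chromatic number. Repeatedly removing a largest independent set, Theorem \ref{thm:frac} gives only $\chi(G)=O(k\log|V|)$. By Theorem \ref{thm:example}, a proof of boundedness for $k\ge3$ cannot rely on matchings alone. We also do not know whether Theorem \ref{thm:example} holds for EF2X.

\begin{thebibliography}{CFKS23}
\small

\bibitem[ARS22]{ARS} H. Akrami, R. Rezvan, and M. Seddighin. An EF2X allocation protocol for restricted additive valuations. \emph{IJCAI}, 2022.

\bibitem[BE81]{BE} R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms} 2 (1981).

\bibitem[BGRS25]{BGRS} V. Bla\v{z}ej, S. Gupta, M. S. Ramanujan, and P. Strulo. Tractable graph structures in EFX orientation. arXiv:2506.15379.

\bibitem[Car+19]{CKM} I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Trans. Econ. Comput.} 7 (2019).

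\bibitem[CFKS23]{CFKS} G. Christodoulou, A. Fiat, E. Koutsoupias, and A. Sgouritsa. Fair allocation in graphs. \emph{EC}, 2023.

\bibitem[DEGK24]{DEGK} A. Deligkas, E. Eiben, T.-L. Goldsmith, and V. Korchemna. EF1 and EFX orientations. arXiv:2409.13616.

\bibitem[FKW26]{FKW} A. Filos-Ratsikas, G. Kalantzis, and F. Wang. Approximate envy-free allocations up to any $k$ goods. arXiv:2605.10371.

\bibitem[Hak65]{Hak} S. L. Hakimi. On the degrees of the vertices of a directed graph. \emph{J. Franklin Inst.} 279 (1965).

\bibitem[HZ08]{HZ} P. Hell and X. Zhu. On the adaptable chromatic number of graphs. \emph{European J. Combin.} 29 (2008).

\bibitem[JSS24]{JSS} B. Janzer, R. Steiner, and B. Sudakov. Chromatic number and regular subgraphs. arXiv:2410.02437.

\bibitem[NW26]{NW} T. Nguyen and B. Walczak. On the solution to the Erd\H{o}s--Hajnal problem on high-girth high-chromatic subgraphs. arXiv:2609.40192.

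\bibitem[PRS95]{PRS} L. Pyber, V. R\"odl, and E. Szemer\'edi. Dense graphs without 3-regular subgraphs. \emph{J. Combin. Theory Ser. B} 63 (1995).

\bibitem[Sey77]{Sey} P. D. Seymour. The matroids with the max-flow min-cut property. \emph{J. Combin. Theory Ser. B} 23 (1977).

\bibitem[Sto76]{Sto} L. J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3 (1976).

\bibitem[Wra76]{Wra} C. Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3 (1976).

\bibitem[Zen26]{Zeng} J. A. Zeng. A polynomial time characterization for strongly EFX orientable graphs. arXiv:2609.36498.

\bibitem[ZM24]{ZM} J. A. Zeng and R. Mehta. On the structure of EFX orientations on graphs. arXiv:2404.13527.

\end{thebibliography}

\end{document}
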